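# On the Bias–Speed Trade-off of Multi-Server Federated Learning with Overlapping Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning (FL) with overlapping coverage, regional servers exchange information only through shared clients. Biased client sampling can make the regional models agree sooner, but it also distorts the training objective. We determine this trade-off, up to constant factors, for regular two-dimensional deployments of $M$ servers. Among all fixed sampling rules whose objective weights are within total variation $\varepsilon\le1/2$ of the correct ones, the smallest consensus time is

$$\Theta\big(\min\{M^{2/3},\sqrt{M/\varepsilon}\}\big).$$

Thus bias is useless below $M^{-1/3}$ and gives a square-root gain above it. We deduce the worst-case non-convex convergence rate of optimally sampled MS-FedAvg with exact gradients, which has a regime of order $T^{-4/7}$. We also show that area-dependent learning rates cancel the bias while keeping the consensus time at the order of the network diameter. The lower bound rests on a crossing-number inequality valid for every finite irreducible Markov chain.

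## 1 Introduction

Federated learning trains a model on data that stay with the clients [3]. To avoid the delay of a distant cloud server, Han et al. [2] proposed using several edge servers with overlapping coverage. A client in an overlap averages the regional models it receives before training, and so carries information between servers.

Qu et al. [1] developed the MS-FedAvg algorithm for this architecture and analyzed it for non-convex losses. They also let each server choose how many clients to sample from each type of area, and argued that such biased sampling trades accuracy for speed. Their analysis bounds the disagreement between regions by assumption. It leaves three questions open: how fast the regional models reach consensus, which sampling numbers are best, and how both depend on the network.

A fixed sampling rule defines a Markov chain on the servers, so these questions are a version of the fastest mixing problem [4] in which the stationary distribution may be inexact. Olesker-Taylor and Zanetti [5] studied that version for reversible chains. In two dimensions, however, reversible chains need order $M$ rounds with or without bias, whereas the diameter is of order $\sqrt M$. Any gain must come from non-reversible chains. To our knowledge, the dependence of their optimal speed on the bias has not been determined, even for the square grid.

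Our contributions are as follows.

1) We find the optimal consensus time for every bias level. The lower bound covers all fixed sampling rules, and the matching rule is explicit.

2) We bound the relaxation time of any chain from below in terms of the weighted crossing number of a drawing in the plane. We then show that bias $\varepsilon$ is worth at most $O(\varepsilon M)$ crossings of ordinary links.

3) We give matching upper and lower bounds on the training error of MS-FedAvg with exact gradients, optimized over sampling rules and learning rates.

4) We show that rescaling the updates in each area gives zero bias, consensus time $O(\sqrt M)$ and linear speedup at once.

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the results and Section 5 discusses them. Section 6 reviews related work and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminary of Multi-Server FL

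There are $N$ clients, and the goal is to minimize $f=\frac1N\sum_iF_i$. The *area* of a client is the set $\theta$ of servers that cover it. Area $\theta$ contains $N_\theta\ge1$ clients, so its correct weight in $f$ is $q^*_\theta=N_\theta/N$.

Let $W$ be an irreducible stochastic matrix on at least two states, with stationary distribution $\pi$. It is a contraction on $L^2(\pi)$ and preserves the mean-zero subspace $L^2_0(\pi)$. Write

$$\Lambda=I-W,\qquad A_t=\frac1t\sum_{j<t}W^j,\qquad G_\lambda=\lambda(\lambda+\Lambda)^{-1}.$$

Both $A_t$ and $G_\lambda$ are stochastic and preserve $\pi$, and $A_t\Lambda=(I-W^t)/t$. The *consensus time* is

$$\tau(W)=\sup_{|z|=1}\|(z-W)^{-1}\|_{L^2_0(\pi)}\ \ge\ \tfrac12 .$$

If $e^0=0$ and $e^{t+1}=We^t+u^t$ with mean-zero inputs, Plancherel's theorem gives

$$\sum_{t=1}^{T}\|e^t\|_\pi^2\le\tau^2\sum_{t<T}\|u^t\|_\pi^2. \tag{1}$$

Taking $u^t=W^t\varphi$ yields $\|W^T\|_{L^2_0}\le\sqrt3\,\tau/T$. Conversely, $\|W^T\|_{L_0^2}\le1/2$ implies $\tau\le2T$ by the Neumann series. Up to constants, $\tau$ is therefore the number of rounds needed to halve any disagreement.

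## 3 MS-FedAvg with Sampling Quotas

A *quota* assigns to each server $m$ a probability vector $(P_{m\theta})_{\theta\ni m}$. All regional models start at $w_m^0=0$. Round $t$ has three steps.

1) Server $m$ draws $K_{m,\theta}\ge1$ clients independently and uniformly from each area with $P_{m\theta}>0$.

2) For each draw, the client starts from $w^t_\theta=|\theta|^{-1}\sum_{m'\in\theta}w^t_{m'}$. It takes $E$ SGD steps of size $\eta_l$ on fresh samples, reaches $w'$, and returns $w^t_\theta+\eta_g\rho_\theta(w'-w^t_\theta)$.

3) The server averages the replies within each area and combines the areas with weights $P_{m\theta}$.

The biased participation of [1] corresponds to $P_{m\theta}=K_{m,\theta}/K_m$, where $K_m=\sum_\theta K_{m,\theta}$. We apply the regional learning rate $\eta_g\ge1$ to the local increment and write $\eta=\eta_g\eta_lE$. Unless stated otherwise, $\rho_\theta=1$.

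Let $B_{\theta m}=\mathbf 1\{m\in\theta\}/|\theta|$. The regional models mix through $W=PB$, which we require to be irreducible. Area $\theta$ then enters the training dynamics with weight $q_\theta$, where

$$q=\pi P,\qquad \pi=qB .$$

The *bias* of the quota is $\frac12\sum_\theta|q_\theta-q_\theta^*|$. We measure training error on the regional models:

$$\mathcal E_T=\frac1T\sum_{t<T}\sum_m\pi_m\,\mathbb E\|\nabla f(w^t_m)\|^2 .$$

## 4 Convergence Analysis of MS-FedAvg

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Local Gradients). Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3** (Heterogeneity). $\|\nabla F_i(w)-\nabla f(w)\|\le\alpha$ for all $i$ and $w$.

**Assumption 4** (Regular Deployment). The $M=n^2$ servers are indexed by the lattice $\{1,\dots,n\}^2$. There are constants $R,\kappa\ge1$ such that:

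- every area has lattice diameter at most $R$;
- any two lattice neighbors $v,v'$ share an area $\theta(v,v')$ with $q^*_{\theta(v,v')}\ge1/(\kappa M)$;
- $\pi^*=q^*B$ satisfies $\pi^*_m\le\kappa/M$ for every $m$.

Assumption 4 covers square and hexagonal cells. It also allows deep overlaps whose overlap graph is not planar. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $R$ and $\kappa$, and $M$ is assumed large in terms of these two numbers.

We first state the key lemma. The *flow* of a transition $e=(u,v)$, $u\ne v$, is $Q(e)=\pi_uW_{uv}$. A *drawing* places the states at distinct points of the plane and represents each transition of positive flow by a simple polygonal arc avoiding the other states. Away from the states, arcs meet only in finitely many transversal crossings, two at a time. The *weighted crossing number* $\chi$ is the sum of $Q(e)Q(e')$ over these crossing points. Let $\|\pi\|_3=(\sum_v\pi_v^3)^{1/3}$.

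**Lemma 1.** *There are absolute constants $C,\delta>0$ with the following property. For any drawing of a finite irreducible chain and any $\lambda$ with $C(\|\pi\|_3+\sqrt\chi)\le\lambda\le1$, some mean-zero $g$ with $|g|\le1$ satisfies $\langle g,G_\lambda g\rangle_\pi\ge\delta$. Consequently,*

$$1/\tau(W)=O\big(\|\pi\|_3+\sqrt\chi\big).$$

*Proof.* See Appendix A. ∎

### 4.1 Optimal Consensus Time for a Given Bias

For $0\le\varepsilon\le1/2$, put

$$\Phi(\varepsilon)=\min\{M^{2/3},\sqrt{M/\varepsilon}\},\qquad\Phi(0)=M^{2/3}.$$

**Theorem 1.** *Let Assumption 4 hold.*

*(a) Every quota with bias at most $\varepsilon$ has $\tau(W)\gtrsim\Phi(\varepsilon)$. More precisely, there is a mean-zero $\varphi$ with*

$$\|\varphi\|_\infty\le1,\qquad\|\varphi\|_\pi\gtrsim1,\qquad\|\Lambda\varphi\|_\infty\lesssim1/\Phi(\varepsilon).$$

*(b) Some quota has $q\ge(1-\varepsilon)q^*$, hence bias at most $\varepsilon$, and $\tau(W)\lesssim\Phi(\varepsilon)$.*

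*Proof.* See Appendices B and C. ∎

**Remark 1.** In the optimal quota, servers along long closed bands favor the area ahead of them over the area behind. This moves models at constant speed and causes no bias, because one server samples more from an area exactly as much as another samples less. All bands cross one ring of $O(s)$ areas, each overweighted by a factor of order $s$, and the ring mixes the bands. The bias is $O(s^2/M)$ and the consensus time is $O(M/s)$, for $M^{1/3}\lesssim s\lesssim\sqrt M$.

**Corollary 1.** *Consider irreducible nearest-neighbor chains on the $n\times n$ grid, with holding allowed, whose stationary distribution is within total variation $\varepsilon\le1/2$ of uniform. Their smallest consensus time is $\Theta(\min\{n^{4/3},n/\sqrt\varepsilon\})$.*

*Proof.* See the ends of Appendices B and C. ∎

### 4.2 Optimal Convergence Rate for Biased Participation

**Theorem 2.** *Let Assumptions 1–3 hold. Let $0\le\rho_\theta\le2$ and $\sum_\theta\rho_\theta q_\theta=1$, and define*

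$$\varepsilon=\tfrac12\sum_\theta|\rho_\theta q_\theta-q^*_\theta|,\qquad \frac1K=\sum_{m,\theta}\frac{(\pi_mP_{m\theta}\rho_\theta)^2}{K_{m,\theta}},\qquad \nu=\alpha+\frac\sigma{\sqrt E}.$$

*For a suitable $\eta\le1/L$,*

$$\mathcal E_T=O\bigg(\alpha^2\varepsilon^2+\nu\sqrt{\frac{L\Delta}{KT}}+\Big(\frac{L\Delta\nu\tau}{T}\Big)^{2/3}+\frac{L\Delta\tau}{T}\bigg).$$

*The second term is absent if $\sigma=0$ and each area average uses all clients of the area.*

We call this last case *exact gradients*. It isolates the error caused by the network. In this case, let $\mathcal E_T^*$ be the worst-case error over instances satisfying Assumptions 1–3, minimized over quotas, $E$, and learning rates with $\eta L\le1$. The restriction $\eta L\le1$ is also made in [1, Theorem 1].

**Theorem 3.** *Let Assumption 4 hold and $\rho\equiv1$. Suppose that $\alpha^2\le L\Delta$ and $x:=L\Delta/(\alpha^2T)\le M^{-1/2}$. Then*

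$$\mathcal E_T^*\asymp\alpha^2\min\Big\{\big(x\sqrt M\big)^{4/7},\ \big(xM^{2/3}\big)^{2/3}\Big\}.$$

*Proof.* Both theorems are proved in Appendix D. ∎

**Remark 2.** For $x\ge M^{-5/3}$, the optimal rate is attained with bias of order $(x\sqrt M)^{2/7}$. For longer training, zero bias attains it. When $M^{-5/3}\ll x\ll M^{-1/2}$, every quota with zero bias is suboptimal by an unbounded factor, by (12) below.

### 4.3 Area-Dependent Learning Rates

**Corollary 2.** *Let Assumptions 1–4 hold. Take the quota of Theorem 1(b) with $\varepsilon=1/2$, set $\rho_\theta=q^*_\theta/q_\theta$, and let all $K_{m,\theta}\ge K_0$. For a suitable $\eta$,*

$$\mathcal E_T\lesssim\nu\sqrt{\frac{L\Delta}{MK_0T}}+\Big(\frac{L\Delta\nu\sqrt M}{T}\Big)^{2/3}+\frac{L\Delta\sqrt M}{T}.$$

*Proof.* We have $\rho\le2$, $\rho q=q^*$ and $\tau\lesssim\sqrt M$. The numbers $\pi_mP_{m\theta}\rho_\theta$ sum to one and are at most $q^*_\theta\lesssim1/M$, so $K\gtrsim MK_0$. Apply Theorem 2. ∎

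## 5 Discussion of MS-FedAvg

**Convergence Rate:** The table compares consensus times under Assumption 4. Every scheme in it keeps one model per server and uses a fixed quota.

| Sampling rule | Bias of the objective | Consensus time |
|---|---|---|
| Any reversible quota | at most $1/2$ | $\Omega(M)$ |
| Optimal quota | $\varepsilon\le M^{-1/3}$ | $\Theta(M^{2/3})$ |
| Optimal quota | $M^{-1/3}\le\varepsilon\le1/2$ | $\Theta(\sqrt{M/\varepsilon})$ |
| Quota and rates of Corollary 2 | $0$ | $\Theta(\sqrt M)$ |

The first row follows from the Rayleigh quotient of a coordinate function.

**Accuracy:** Sampling in proportion to $N_\theta$, as in the full and unbiased strategies of [1], gives a reversible chain with $q_\theta\propto|\theta|N_\theta$. It is therefore slow, and it overweights the overlaps.

**Limitations:** Theorem 3 concerns MS-FedAvg with a fixed quota and constant learning rates. It does not bound algorithms that exchange extra state or vary the quota over time. Its lower bound is for the regional models, not for their final average. With noisy gradients and $\rho\equiv1$, the overweighted ring also reduces $K$ unless its servers sample more clients. The results are asymptotic in $M$, and we have not optimized constants or run experiments.

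## 6 Related Work

Biased client selection and objective inconsistency have been studied for a single server [6], [7]. The proof of Theorem 2 follows the usual descent-and-consensus analysis of decentralized SGD [8], with the spectral gap replaced by a resolvent bound of Gearhart–Prüss type [9]. Rescaling gradients by stationary weights is a known device for directed networks [10]. In Corollary 2 it costs only a constant factor, because $q\ge q^*/2$.

The closest work on bias is [5], which constructs reversible $\varepsilon$-biased chains with relaxation time $O(\mathrm{diam}^2/\varepsilon)$ on every connected graph. Lifted and pseudo-lifted chains can be faster, but they need several states per node [11], [12]. Gerencsér [13] asked for further graphs on which non-reversibility alone gives a large speedup. The exponent at the unbiased end of our curve has appeared before. Chatterjee [14] showed that the best translation-invariant nearest-neighbor walk on the $n\times n$ torus has singular-value relaxation time $\Theta(n^{4/3})$. The same scaling limits enhanced dissipation by regular steady planar flows [15]. Our bands are inspired by Taylor dispersion [16].

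Lemma 1 is related to the inequality between bisection width and crossing number [17], whose degree term is an $\ell_2$ norm. Cut bounds of that kind give only $\sqrt M$ here, so the $\ell_3$ norm is essential. The excursion flows in its proof are the reactive currents of transition path theory [18].

## 7 Conclusion

We determined how much consensus speed biased sampling can buy in a two-dimensional multi-server network, and derived the resulting optimal rate of MS-FedAvg with exact gradients. With a common learning rate the trade-off is unavoidable, and with area-dependent rates it disappears. Finding the corresponding curve for irregular deployments remains open.

## Appendix A: Proof of Lemma 1

Put $\beta=\|\pi\|_3\ge\max_v\pi_v$ and $a=10^{-4}$, and define $\delta$ by $3\sqrt\delta=a^2$. Suppose that no $g$ as in the lemma exists. Let $u=\lceil1/\lambda\rceil\le2/\lambda$.

Take any $g$ with values in $[0,1]$ and mean $\bar g$, and set $\varphi=G_\lambda(g-\bar g)$. Then $g-\bar g=\varphi+\Lambda\varphi/\lambda$, so $\|\varphi\|_\pi^2\le\langle g-\bar g,\varphi\rangle_\pi<\delta$. Applying $A_u$ gives

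$$\|A_ug-\bar g\|_\pi\le3\|\varphi\|_\pi\le a^2. \tag{2}$$

**Step 1: a half-plane that is hit slowly.** View the two-sided stationary chain $(X_j)$ as a curve along the arcs. Rotate the drawing so that all states and bend points have distinct first coordinates. Let $p$ be the probability that the curve meets $H=\{x_1\le\xi\}$ during $u$ steps.

As $\xi$ increases, $p$ rises from $0$ to $1$ in jumps of at most $2u\beta$, which is at most $a$ when $C$ is large. Choose $\xi$ so that $a\le p\le2a$ and $\partial H$ contains no state, bend or crossing. Let $\psi(v)$ be the same hitting probability when the chain starts at $v$. Its mean is $p$.

Let $n_j$ be the probability of avoiding $H$ for $2uj$ steps. From $v$, the probability of hitting $H$ within $2u$ steps is at least $A_u\psi(v)$. By (2), $n_{j+1}\le(1-p)n_j+a^2$. Hence there is $t=O(1/\lambda)$ such that the curve avoids $H$ for $t$ steps with probability at most $2a$. For large $C$ we also have $t\beta\le a$.

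**Step 2: two families of excursions that must cross.** When $X_0\notin H$, let $Y^-$ be the last point of $\partial H$ visited before time $0$, and let $Y^+$ be the first one visited afterward. Let $\mu^\pm$ be the law of $Y^\pm$, restricted to the event that this visit occurs within $t$ steps. Each measure has mass at least $1-4a$ and atoms at most $t\beta\le a$.

Close $\partial H$ into a circle and split it into two intervals of $\mu^-$-mass at least $0.49$ each. One of them has $\mu^+$-mass at least $0.49$. Split that one nearly in half according to $\mu^+$, and the other according to $\mu^-$. This gives intervals $B_1,\dots,B_4$ in cyclic order with

$$\mu^-(B_1),\ \mu^-(B_2),\ \mu^+(B_3),\ \mu^+(B_4)\ \ge\ 1/5 .$$

Let $g(v)=\mathbb P(Y^+\in B_3\mid X_0=v)$ outside $H$, and $g=0$ in $H$. The Markov property gives $|g-W^jg|\le\psi$ for $j<u$. By (2),

$$\|g-\bar g\|_\pi\le\sqrt{2a}+a^2<0.02 .$$

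The past and the future are independent given $X_0$, and $\bar g\ge1/5$. So with probability at least $1/25-0.02=1/50$, time $0$ lies in an excursion from $B_1$ to $B_3$ that began within the last $t$ steps.

Let $r_1$ be the expected number per step of excursions outside $H$ that go from $B_1$ to $B_3$ and visit a state. Define $r_2$ likewise for $B_2$ and $B_4$. The argument applies to both pairs, so

$$r_1,\ r_2\ \ge\ r_0:=1/(50t). \tag{3}$$

**Step 3: signed crossings sum to zero.** Let $J_1,J_2$ be the expected flows of these two families. On any piece of an arc $e$, both lie in $[0,Q(e)]$. Treat the crossings as vertices, and contract $H\cup\{\infty\}$ to a vertex $o$. Then $J_1$ and $J_2$ are circulations on a graph embedded in the sphere.

At a vertex $v$, list the edge ends counterclockwise. For vectors $j,j'$ of outward flows on these ends, put

$$\omega_v(j,j')=\tfrac12\sum_{k<l}(j_kj'_l-j_lj'_k).$$

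We claim that $\sum_v\omega_v(J_1,J_2)=0$. The $\mathbb R^2$-valued circulation $(J_1,J_2)$ has a stream function on the faces, whose jump across each edge is the flow on that edge. The values of this function around $v$ form a closed polygon of signed area $\omega_v(J_1,J_2)$. In the sum of the shoelace formulas, every edge appears twice with opposite signs. This proves the claim.

At $o$ the polygon is a rectangle with sides $r_1$ and $r_2$. At a crossing of $e$ and $e'$, its area is at most $Q(e)Q(e')$ in absolute value. Therefore

$$r_1r_2\le\chi+\sum_{\text{states }v\notin H}|\omega_v(J_1,J_2)|. \tag{4}$$

**Step 4: states contribute little.** Let $g^*(v)=\mathbb P(Y^-\in B_1\mid X_0=v)$. For an arc $e$ leaving $v$, let $g(e)$ be the probability that the excursion ends in $B_3$, given that it leaves $v$ along $e$. Define $g^*(e)$ symmetrically for arcs entering $v$. At $v$, the flow $J_1$ equals $g^*(v)Q(e)g(e)$ on outgoing ends and $g^*(e)Q(e)g(v)$ on incoming ends.

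Write $J_1=c_1Q+D_1$ at $v$, where $c_1=g^*(v)g(v)\le1$. Then

$$\|D_1\|_1=g^*(v)\sum_{e\text{ out}}Q(e)|g(e)-g(v)|+g(v)\sum_{e\text{ in}}Q(e)|g^*(e)-g^*(v)|.$$

Decompose $J_2$ in the same way. Since $\omega_v(Q,Q)=0$, and both $Q$ and $J_2$ have $\ell_1$ norm at most $2\pi_v$ at $v$,

$$|\omega_v(J_1,J_2)|=|\omega_v(D_1,J_2)+c_1\omega_v(Q,D_2)|\le\pi_v(\|D_1\|_1+\|D_2\|_1).$$

Excursions from $B_1$ visit $v$ at rate $\pi_vg^*(v)$. Along such an excursion, $g$ is a bounded martingale that ends at the indicator of $B_3$. Its expected sum of squared increments is at most the probability of ending in $B_3$. Hence

$$\sum_vg^*(v)\sum_{e\text{ out}}Q(e)\,(g(e)-g(v))^2\le r_1 .$$

Time reversal gives the same bound for the incoming terms. By Cauchy–Schwarz, $\sum_v\pi_v\|D_1\|_1\le2\sqrt{\beta^3r_1}$, and similarly for $D_2$. So (4) becomes

$$r_1r_2\le\chi+2\beta^{3/2}(\sqrt{r_1}+\sqrt{r_2}).$$

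Dividing by $r_1r_2$ and using (3) gives $1\le\chi/r_0^2+4(\beta/r_0)^{3/2}$. Since $r_0=\Omega(\lambda)$, this is false for large $C$.

For the last assertion, take $\lambda=C(\beta+\sqrt\chi)$. If $\lambda\le1$, then $\varphi=G_\lambda g$ has $\|\varphi\|_\pi\ge\delta$ and $|\Lambda\varphi|\le2\lambda$. Otherwise use $\tau\ge1/2$. ∎

## Appendix B: Proof of Theorem 1(a)

Since $\pi=qB$, the total variation distance from $\pi$ to $\pi^*$ is at most $\varepsilon$. Let $\varepsilon_0$ be a sufficiently small constant depending on $R$ and $\kappa$.

If $\varepsilon\ge\varepsilon_0$, let $\varphi$ be the centered first coordinate divided by $n$. Then $|\Lambda\varphi|\le R/n\lesssim1/\Phi(\varepsilon)$. The measure $\min(\pi,\pi^*)$ has mass at least $1/2$ and entries at most $\kappa/M$, so $\|\varphi\|_\pi\gtrsim1$. From now on assume $\varepsilon<\varepsilon_0$.

**Step 1: good servers.** Put $d(m)=M\sum_{\theta\ni m}|q_\theta-q^*_\theta|$, extended by zero to $\mathbb Z^2$. Then $\sum_md(m)\lesssim\varepsilon M$. Let $S$ be the set of servers $m$ such that the average of $d$ over every square centered at $m$ is at most $1/(2\kappa(2R+1)^2)$.

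The weak-type Hardy–Littlewood inequality says that the points with some centered average above $c$ number $O(\|d\|_1/c)$. Hence $|S^c|\lesssim\varepsilon M$. Using $\pi_m\le(\kappa+d(m))/M$, we get

$$\pi(S^c)\lesssim\varepsilon,\qquad \pi\{y:|y-m|\le r\}\lesssim(1+r)^2/M\quad(m\in S,\ r\ge0). \tag{5}$$

Every $v$ within distance $R$ of $S$ has $d(v)\le1/(2\kappa)$. For such $v$ we have $\pi_v\asymp1/M$, and $q_{\theta(v,v')}\ge1/(2\kappa M)$ for each neighbor $v'$.

**Step 2: straightening transitions within $S$.** Reroute the flow of each transition with both ends in $S$ along a shortest lattice path. The result is a circulation whose outflow at $v$ is $O(\pi_v)$. Its generator is thus $\Lambda'=C_0(I-W')$, where $C_0$ is a constant and $W'$ is irreducible and stochastic with stationary law $\pi$.

Let $\mathcal D(\varphi)=M^{-1}\sum(\varphi(v)-\varphi(v'))^2$, summed over lattice edges within distance $R$ of $S$. Let $\mathrm{Var}_\theta$ be the variance under the uniform law on $\theta$. Then

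$$\mathcal D(\varphi)\lesssim\sum_\theta q_\theta\mathrm{Var}_\theta(\varphi)\le2\langle\varphi,\Lambda\varphi\rangle_\pi\le2R\langle\varphi,\Lambda'\varphi\rangle_\pi ,$$

where the last step is Cauchy–Schwarz along the paths.

A rerouted transition $(m,m')$ contributes $Q(m,m')\sum_{(v,v')}(h(m)-h(v))(\varphi(v)-\varphi(v'))$ to $\langle h,(\Lambda-\Lambda')\varphi\rangle_\pi$, the sum being over its path. So this bilinear form is $O(\sqrt{\mathcal D(h)\mathcal D(\varphi)})$.

Take $\varphi=(\lambda'+\Lambda)^{-1}g$ and $h=(\lambda'+\Lambda'^*)^{-1}g$, and put $a=\langle g,\varphi\rangle_\pi$, $a'=\langle g,h\rangle_\pi$. Then $\mathcal D(\varphi)\lesssim a$ and $\mathcal D(h)\lesssim a'$. The resolvent identity gives $a'-a=\langle h,(\Lambda-\Lambda')\varphi\rangle_\pi\lesssim\sqrt{aa'}$. Thus, for all $g$ and $\lambda'>0$,

$$\langle g,(\lambda'+\Lambda)^{-1}g\rangle_\pi\gtrsim\langle g,(\lambda'+\Lambda')^{-1}g\rangle_\pi. \tag{6}$$

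**Step 3: a drawing with few crossings.** Let $W''$ be the chain $W'$ observed only when it is in $S$. Its stationary law is $\pi$ conditioned on $S$, which has $\ell_3$ norm $O(M^{-2/3})$. For $e=(u,v)$ with $u\ne v$, let $\widehat Q(e)$ be the stationary probability that $W'$ is at $u$ and next visits $S$ at $v$. The flow of $W''$ is at most $2\widehat Q$. Write $e^-=u$ and $|e|=|u-v|$, and call $e$ *long* if $|e|>1$.

Steps of $W'$ have length at most $R$. A passage realizing $e$ therefore starts at least $|e|/R$ of its steps within distance $|e|$ of $e^-$. Different passages use different steps, so for every $\Psi\ge0$,

$$\sum_e\widehat Q(e)\,|e|\min_{|y-e^-|\le|e|}\Psi(y)\le R\sum_y\pi_y\Psi(y). \tag{7}$$

By Step 2, a passage realizing a long $e$ has at least two steps, so it spends at least $|e|/(2R)$ time units outside $S$. Hence

$$\sum_{e\text{ long}}\widehat Q(e)|e|\lesssim\varepsilon. \tag{8}$$

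Draw the transitions of length one along the lattice, each bent slightly at its midpoint so that no two cross. Draw each long $e$ as two segments through an independent uniform point of the disc of radius $2|e|$ about $e^-$. Almost surely this is a drawing.

Fix a long $e'$, one of its endpoints $m$, and another $e$ with $|e|\le|e'|$. The arc of $e$ lies within distance $2|e|$ of $e^-$. The segment of $e'$ at $m$ has length at most $3|e'|$, and its direction has bounded density. Its expected number of crossings with $e$ is therefore

$$\lesssim\frac{|e|}{|e|+|e^--m|}\,\mathbf 1\{|e^--m|\le5|e'|\}.$$

Multiply by $\widehat Q(e)$ and sum over $e$. Apply (7) with $\Psi(y)=\mathbf 1\{|y-m|\le6|e'|\}/(1+|y-m|)$, and then (5). The result is $O(|e'|/M)$. Summing over $e'$ with weights $\widehat Q(e')$ and using (8), we find a drawing with $\chi\lesssim\varepsilon/M$.

**Step 4: returning to $W$.** Apply Lemma 1 to $W''$ with $\lambda\asymp M^{-2/3}+\sqrt{\varepsilon/M}\asymp1/\Phi(\varepsilon)$. Extend the resulting $g$ by zero outside $S$. Extend $\varphi_1=\lambda(\lambda+I-W'')^{-1}g$ to be $W'$-harmonic outside $S$. Then $|\varphi_1|\le1$ and

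$$(\lambda+I-W')\varphi_1=\lambda(g+\mathbf 1_{S^c}\varphi_1).$$

It follows that

$$\langle g,\lambda(\lambda+I-W')^{-1}g\rangle_\pi\ge\delta\pi(S)-\pi(S^c)\ge\delta/2$$

if $\varepsilon_0$ is small. Set $\lambda'=C_0\lambda$ and $\varphi=\lambda'(\lambda'+\Lambda)^{-1}g$. By (6), $\|\varphi\|_\pi\ge\langle g,\varphi\rangle_\pi\gtrsim1$. Also $\varphi$ has mean zero, $|\varphi|\le1$ and $|\Lambda\varphi|\le2\lambda'$. ∎

For the lower bound of Corollary 1, take $\pi^*$ uniform and $d(m)=|M\pi_m-1|$. Omit Step 2, since all transitions are already lattice steps.

## Appendix C: Proof of Theorem 1(b)

**Step 1: geometry.** For an integer $1\le k\le\lceil n^{1/3}\rceil$, set

$$J=\lceil(n/k^3)^{1/2}\rceil,\qquad b=\lfloor n/(6kJ)\rfloor,\qquad s=Jb .$$

Then $b^2\asymp nk$, $s\asymp n/k\lesssim b^2$ and $k^2J\asymp b$. Split each axis into $2kJ$ intervals of lengths between $3b$ and $3b+3$. Their products are *blocks*. Group the blocks into $J\times J$ *superblocks*.

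The $2k\times2k$ array of superblocks has a Hamiltonian cycle. Replace it by $J$ parallel cycles of blocks, which either run straight through a superblock or turn on its diagonal. These cycles partition the blocks. Each has $O(b)$ blocks and passes once through every superblock.

In the same way, replace each cycle of blocks by $b$ parallel directed lattice cycles, using rows and columns $b+1,\dots,2b$ of its blocks. These $b$ cycles form a *band*. The *ring* is the directed boundary cycle $v_1,\dots,v_\ell$ of one superblock, so $\ell\asymp s$. Each band crosses the ring twice, at right angles.

**Step 2: the quota.** Put

$$a_\theta=Mq^*_\theta+s\cdot\#\{i:\theta(v_i,v_{i+1})=\theta\},\qquad h=\frac1{2\kappa(2R+1)^2}.$$

Start from $y_{v\theta}=a_\theta/|\theta|$ for $v\in\theta$. For each directed band edge $vv^+$, with $\theta=\theta(v,v^+)$, add $h$ to $y_{v\theta}$ and subtract $h$ from $y_{v^+\theta}$. Do the same along the ring with $hs$ in place of $h$. These shifts keep all entries positive and preserve all row and column sums.

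Let $\mu_v=\sum_{\theta\ni v}a_\theta/|\theta|$ and $P_{v\theta}=y_{v\theta}/\mu_v$. Then $\pi\propto\mu$ and $q\propto a$. Hence $q\ge(1-s\ell/M)q^*$, and $s\ell/M\le C_1/k^2$ for a constant $C_1$. We have $\mu_v\asymp1$, except within distance $R$ of the ring, where $1\lesssim\mu_v\lesssim s$.

Take $k=\lceil\sqrt{C_1/\varepsilon}\rceil$ if this is at most $\lceil n^{1/3}\rceil$. Otherwise take $k=\lceil n^{1/3}\rceil$, so that $J=1$, and omit the ring, so that $q=q^*$. In both cases it remains to prove $\tau\lesssim b^2$.

**Step 3: energy and currents.** Let $\varphi$ be a complex function with mean zero. Let $\varphi_\theta$ be its average over $\theta$, and let $\|\varphi\|_\mu^2=\sum_v\mu_v|\varphi(v)|^2$. Let $o(v)$ be the oscillation of $\varphi$ on the ball about $v$ whose radius is a sufficiently large constant multiple of $R$. Put $D=\sum_vo(v)^2$. A subscript on $D$ or on a norm restricts the sum to a set.

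For $|z|=1$ and $r=(z-W)\varphi$, Assumption 4 and Jensen's inequality give

$$D\lesssim\sum_\theta a_\theta\mathrm{Var}_\theta(\varphi)\le\|\varphi\|_\mu^2-\|W\varphi\|_\mu^2\le2\|\varphi\|_\mu\|r\|_\mu. \tag{9}$$

On a block $\mathcal B$ with average $\varphi_{\mathcal B}$, the Poincaré inequality reads $\sum_{\mathcal B}|\varphi-\varphi_{\mathcal B}|^2\lesssim b^2D_{\mathcal B}$.

We have $\mu_v\Lambda\varphi(v)=\sum_\theta y_{v\theta}(\varphi(v)-\varphi_\theta)$. Split $y$ into a *heavy* part, consisting of the terms proportional to $s$, and the remaining *light* part. The light part contributes $O(o(v))$ at $v$.

Before the shifts, each part contributes $\sum_{v'}c_{vv'}(\varphi(v)-\varphi(v'))$ with symmetric coefficients. Routing each pair along a shortest path writes this as the divergence of an antisymmetric current on lattice edges. The light current $I$ satisfies $|I(v,v')|\lesssim o(v)$. The heavy current of the $i$th ring area is $O(s\,o(v_i))$ and is supported within distance $2R$ of $v_i$. The shifts add the current $-h\varphi_{\theta(v,v^+)}$ on band edges, and $s$ times this on ring edges.

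**Step 4: $\varphi$ is nearly constant on the ring.** Sum $\mu\Lambda\varphi$ over the $2R$-neighborhood $U$ of the ring arc from $v_i$ to $v_j$. Heavy currents cross the boundary of $U$ only near the two ends, and their total is $hs(\varphi(v_i)-\varphi(v_j))+O(s\,o(v_i)+s\,o(v_j))$. Hence

$$|\varphi(v_i)-\varphi(v_j)|\lesssim o(v_i)+o(v_j)+\frac1s\sum_{v\in U}\big(o(v)+\mu_v|\Lambda\varphi(v)|\big).$$

When $v_i$ and $v_j$ are within distance $O(R)$, this bound holds trivially. We have $|U|\lesssim s$ and $\mu(U)\lesssim s^2$. Let $c$ be the average of $\varphi$ on the ring. Squaring, averaging over $j$ and summing over $i$ gives

$$\sum_i|\varphi(v_i)-c|^2\lesssim D+s\|\Lambda\varphi\|_\mu^2. \tag{10}$$

**Step 5: the bands carry this constant everywhere.** Fix a band $\mathcal A$. Let $\Gamma=\min(j,b+1-j)/b$ on its $j$th cycle, and $\Gamma=0$ elsewhere. A *section* $X$ is a row or column of $b$ servers across a straight stretch of the band. Define

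$$\mathcal T(X)=\frac{\sum_{v\in X}\Gamma(v)\big(\varphi_{\theta(v,v^+)}-I(v,v^+)/h\big)}{\sum_{v\in X}\Gamma(v)} .$$

The denominator is the same for all sections and is of order $b$. So for every constant $c'$,

$$|\mathcal T(X)-c'|^2\lesssim\frac1b\sum_{v\in X}\big(|\varphi(v)-c'|^2+o(v)^2\big). \tag{11}$$

Deleting the servers within distance $3R$ of the ring cuts the band into two pieces. Take sections $X,X'$ in one piece, and sum $\Gamma\mu\Lambda\varphi$ over the servers after $X$ and up to $X'$. The shift currents telescope, because $\Gamma$ is constant along each cycle. The restriction of $\Gamma$ to this set changes by at most $1/b$ across every lattice edge, except the edges $vv^+$ with $v\in X\cup X'$. Summation by parts gives

$$b\,|\mathcal T(X)-\mathcal T(X')|\lesssim\sum_{v\in\mathcal A}\big(|\Lambda\varphi(v)|+o(v)/b\big).$$

Since $|\mathcal A|\lesssim b^3$, it follows that

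$$|\mathcal T(X)-\mathcal T(X')|^2\lesssim D_{\mathcal A}/b+b\|\Lambda\varphi\|_{\mu,\mathcal A}^2 .$$

The first section $X_0$ of each piece is within distance $O(R)$ of the ring. By (10) and (11), the sum of $|\mathcal T(X_0)-c|^2$ over all pieces of all bands is $O((D+s\|\Lambda\varphi\|^2_\mu)/b)$. If the ring was omitted, cut the single band at any section $X_0$ and take $c=\mathcal T(X_0)$.

Each block $\mathcal B$ contains order $b$ disjoint sections belonging to these pieces. By (11) and the Poincaré inequality, one of them has $|\mathcal T(X)-\varphi_{\mathcal B}|^2\lesssim D_{\mathcal B}$. For that section,

$$\sum_{\mathcal B}|\varphi-c|^2\lesssim b^2D_{\mathcal B}+b^2|\mathcal T(X)-c|^2 .$$

Sum over the $O(b)$ blocks of each band and then over the bands. The extra weight near the ring contributes $O(sD+s^2\|\Lambda\varphi\|_\mu^2)$, by (10). Since $s\lesssim b^2$,

$$\|\varphi\|_\mu^2\le\|\varphi-c\|_\mu^2\lesssim b^2D+b^4\|\Lambda\varphi\|_\mu^2 .$$

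Using (9) at $z=1$, we get $\|\Lambda^{-1}\|_{L^2_0}\le C_2b^2$ for a constant $C_2$. By perturbation, $\|(z-W)^{-1}\|\le2C_2b^2$ whenever $|z-1|\le1/(2C_2b^2)$.

**Step 6: the remaining frequencies.** Suppose $|z-1|>1/(2C_2b^2)$. Each block has a $b\times b$ corner that meets no band. Choose a nonnegative $O(1/b)$-Lipschitz bump of height one supported in the middle third of this corner. On its support, $\mu r=(z-1)\mu\varphi+\operatorname{div}I$.

Summing against the bump shows that a weighted average of $\varphi$ on $\mathcal B$, with weights $O(b^{-2})$, is $O(\sqrt{D_{\mathcal B}}+b\|r\|_{\mu,\mathcal B})$. The Poincaré inequality then gives

$$\sum_v|\varphi(v)|^2\lesssim b^2D+b^4\|r\|_\mu^2 .$$

It remains to include the extra weight near the ring. Iterating $|\varphi|\le W|\varphi|+|r|$ gives $|\varphi|\le A_t|\varphi|+\sum_{j<t}W^j|r|$. Let $\bar m$ be the $\pi$-mean of $|\varphi|$. By Step 5,

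$$e:=\|(|\varphi|-\bar m)_+\|_\pi\le\frac{2C_2b^2}{t}\|\varphi\|_\pi+t\|r\|_\pi .$$

The mean absolute deviation of $|\varphi|$ under $\pi$ is at most $2e$, and $\pi\gtrsim1/M$. Therefore

$$\|\varphi\|_\pi\le\bar m+e\le\frac1M\sum_v|\varphi(v)|+O(e).$$

Take $t$ to be a large multiple of $b^2$. We obtain $\|\varphi\|_\mu^2\lesssim b^2D+b^4\|r\|_\mu^2$, and (9) gives $\|\varphi\|_\mu\lesssim b^2\|r\|_\mu$. Hence $\tau\lesssim b^2$. ∎

For the upper bound of Corollary 1, make every grid edge an area of weight $1/(4M)$, and add singleton areas so that $\pi^*$ is uniform.

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\eta\le c/(L\tau)$ for a small absolute constant $c$. Write $w^{t+1}=Ww^t-\eta u^t$, and let bars denote $\pi$-averages over servers. Condition on the start of a round, and put

$$G=\|\nabla f(\bar w)\|^2,\qquad\Xi=\|w-\bar w\|_\pi^2,\qquad Z=\Xi+\eta^2(G+\nu^2).$$

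Consider a run of client $i$ in area $\theta$. Let $D$ be the largest root-mean-square distance of its iterates from $\bar w$. Minkowski's inequality and $\eta_lE\le\eta$ give $D\le\|w_\theta-\bar w\|+\eta(\sqrt G+\nu+LD)$. Hence

$$D\le D_\theta:=2\|w_\theta-\bar w\|+2\eta(\sqrt G+\nu).$$

Jensen's inequality and $qB=\pi$ give $\sum_\theta q_\theta D_\theta^2\lesssim Z$.

The average stochastic gradient of the run has mean within $LD_\theta$ of $\nabla F_i(\bar w)$. Its root-mean-square distance from $\nabla f(\bar w)$ is at most $\nu+LD_\theta$. The draws are independent, so

$$\|\mathbb E\bar u-\nabla f(\bar w)\|^2\lesssim\alpha^2\varepsilon^2+L^2Z,\qquad \mathrm{Var}(\bar u)\lesssim\frac{\nu^2}K+L^2Z,\qquad \mathbb E\|u\|_\pi^2\lesssim G+\nu^2+L^2Z .$$

Let $[\cdot]$ denote expectation averaged over $t<T$. Apply (1) to $w^t-\bar w^t$ and absorb the term $\eta^2\tau^2L^2[Z]$. This gives $[Z]\lesssim\eta^2\tau^2([G]+\nu^2)$. Smoothness gives

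$$\mathbb Ef(\bar w^{t+1})\le f(\bar w^t)-\frac\eta2G+\frac\eta2\|\mathbb E\bar u-\nabla f(\bar w)\|^2+\frac{L\eta^2}2\mathrm{Var}(\bar u).$$

Sum over $t$, absorb $L^2\eta^2\tau^2[G]$, and use $\mathcal E_T\le2[G]+2L^2[\Xi]$:

$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\nu^2}K+\eta^2L^2\tau^2\nu^2+\alpha^2\varepsilon^2 .$$

Take $\eta$ to be the smallest of $c/(L\tau)$, $(\Delta K/(L\nu^2T))^{1/2}$ and $(\Delta/(L^2\tau^2\nu^2T))^{1/3}$. With exact gradients, $\mathrm{Var}(\bar u)=0$ and we may put $K=\infty$. ∎

**Proof of Theorem 3.** For the upper bound, combine Theorems 1(b) and 2. Use $\varepsilon=\frac12(x\sqrt M)^{2/7}$ if the first term of the minimum is smaller, and $\varepsilon=0$ otherwise. In both cases $x\Phi(\varepsilon)\lesssim1$, so the last term in Theorem 2 is dominated.

For the lower bound, fix the learning rates and a quota with bias $\varepsilon$. We use three one-dimensional instances.

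*Slow descent.* Give every client the loss $\frac{L_0}2(w-w_*)^2$, where $L_0=\min\{L,1/(2\eta T)\}$ and $L_0w_*^2/2=\Delta$. Each round removes at most a fraction $1/(2T)$ of the distance to $w_*$. Thus $\mathcal E_T\gtrsim\min\{L\Delta,\Delta/(\eta T)\}$. Since $L\Delta\ge\alpha^2$, we may assume from now on that $\eta LT$ exceeds a large constant.

In the other two instances, clients in area $\theta$ have loss $\frac L2(w-\xi_\theta)^2$, where

$$\xi=\frac\alpha{2L}\Big(g-\sum_\theta q^*_\theta g_\theta\Big),\qquad|g|\le1 .$$

Assumptions 1–3 hold, and $\nabla f(w)=Lw$. The iteration is

$$w^{t+1}=(1-\gamma)Ww^t+\gamma P\xi,\qquad\gamma=\eta_g\big(1-(1-\eta_lL)^E\big)\in[\eta L/2,\eta L].$$

*Bias.* Take $g=\operatorname{sign}(q-q^*)$. Then $\bar w^t=(1-(1-\gamma)^t)\alpha\varepsilon/L$, so $\mathcal E_T\gtrsim\alpha^2\varepsilon^2$. This settles the case $\varepsilon>1/2$.

*Disagreement.* Take $\varphi$ from Theorem 1(a), and let $\zeta=\|\Lambda\varphi\|_\infty\lesssim1/\Phi(\varepsilon)$. Set $g=B(I-(1-\gamma)W)\varphi/(\gamma+\zeta)$, so that $|g|\le1$. Up to a constant vector,

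$$w^t=\frac\alpha{2L}\cdot\frac\gamma{\gamma+\zeta}\Big(W\varphi-(1-\gamma)^tW^{t+1}\varphi\Big).$$

The bracket has standard deviation at least $\|\varphi\|_\pi-\zeta-(1-\gamma)^t$ under $\pi$. This is bounded below by a positive constant for $t\ge T/2$. Hence $\mathcal E_T\gtrsim\alpha^2\min\{1,\eta L\Phi(\varepsilon)\}^2$.

We have $\Delta/(\eta T)=\alpha^2x/(\eta L)$, and $\max\{x/y,\,y^2\Phi^2\}\ge(x\Phi)^{2/3}$ for all $y>0$. So one of the three instances has

$$\mathcal E_T\gtrsim\alpha^2\min\big\{1,\ \varepsilon^2+(x\Phi(\varepsilon))^{2/3}\big\}. \tag{12}$$

Finally, $\max\{\varepsilon^2,(x\sqrt{M/\varepsilon})^{2/3}\}\ge(x\sqrt M)^{4/7}$ for every $\varepsilon>0$, which completes the proof. ∎
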